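\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\meanop}{\bm{\mu}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Mean operators, unlabelled data \\ and the limits of loss factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss factorization suggests that supervision can be reduced to a mean operator $\E[y\phi(\x)]$, with the rest of learning done on unlabelled data. We determine how far this goes for linear classifiers. The learner is given the exact marginal distribution and unlimited computation. In each round it chooses a feature map into any Hilbert space and receives its mean operator to accuracy $\tau$. In dimension $d$, with $\tau$ a small enough inverse polynomial, we prove that $\Theta(\lceil \log(1/\gamma)/\log(1/\tau) \rceil)$ rounds are necessary and sufficient for margin $\gamma$, for all margins down to $2^{-d^{\Omega(1)}}$.

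The optimum is attained by alternating a linear-odd loss with a label-free rescaling. The lower bound is our main result. There is a fixed, known distribution on which noiseless halfspaces cannot be predicted noticeably better than chance in $d^{\Omega(1)}$ rounds. Earlier lower bounds for halfspaces held for one round and required the marginal to be hidden. Ours also applies to statistical queries, to locally private learning with public unlabelled data, and to noisy gradient descent on any architecture after any unsupervised pretraining.
\end{abstract}

\section{Introduction}

Observations are usually cheap, while labels are scarce, noisy, aggregated or private. It is therefore natural to ask how much of learning can be done without the labels. Patrini, Nielsen, Nock and Carioni \citep{pnnc} gave an attractive answer for linear models. For many losses, the risk is a label-free term plus a linear function of one vector, the mean operator $\E[y\x]$. Weakly supervised learning then takes two steps: estimate that vector, and optimize using observations alone. They closed by asking whether factorization can identify the part of learning that is entirely unsupervised, including for richer models such as deep networks.

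An estimated mean operator is never exact, and a small error in it can change the classifier on all points of small margin. One may hope to repair this without supervision. The marginal distribution tells us how to whiten the data, which kernel to use, or which deep representation to train. Perhaps the mean operator of a good enough representation is always sufficient. We show that it is not, and we find how many operators are needed. Informally,

\emph{With unlimited unlabelled data, a mean operator known to $b$ bits is worth $\Theta(b)$ bits of margin. Linear features and one convex loss achieve this rate. No kernel, learned representation or amount of computation improves on it.}

\subsection{Contribution and related work}

Our main result is a lower bound (Theorem \ref{th:lower}). For every polynomial accuracy there is one distribution on the Boolean cube, known to the learner, on which halfspaces require $d^{\Omega(1)}$ adaptively chosen mean operators, even for error slightly below $1/2$. We match it with an algorithm (Theorem \ref{th:upper}), which determines the number of rounds up to absolute constants (Theorem \ref{th:tight}). For a single operator and error $1/d$, we show that accuracy $d^{-\Omega(\log d/\log\log d)}$ is necessary (Theorem \ref{th:one}).

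Previous results with a known marginal were positive. Mean operators suffice for the surrogate risks used with label proportions and noisy labels \citep{qscl, pnrc, pnnc}. By Chow's argument, the exact mean operator determines a halfspace \citep{chow}. Under the uniform distribution on the cube this is stable, with an accuracy independent of the dimension \citep{ddfs}. For arbitrary marginals, Daniely and Feldman \citep{daniely} learn with unlabelled data and one round of labelled queries at cost polynomial in $1/\gamma$. See also \citep{sxw} for structured marginals and \citep{erasures} for erased features.

On the negative side, Kasiviswanathan et al.\ \citep{klnrs} separated one round of statistical queries from two, using a purpose-built class of masked parities. For halfspaces, \citep{daniely} and Dagan and Feldman \citep{dagan} proved exponential lower bounds for one round. The latter left open whether a few rounds suffice, noting that no multi-round bound was known even without a margin. Both proofs need the labelled queries to be chosen in ignorance of the marginal. Iteration lower bounds for optimization \citep{stu, ks} restrict the form of the queries. To our knowledge, with a known marginal no superpolynomial lower bound for noiseless halfspaces was available, even for one round. Theorem \ref{th:lower} gives polynomially many rounds in this stronger model. In particular it answers the question of \citep{dagan} for general halfspaces and polynomially many statistical queries.

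The difficulty is that the adversary has very little freedom. Once the marginal is fixed and there is no noise, it cannot adjust probabilities to match moments, and every cancellation must come from the halfspace itself. Our new ingredient is a \emph{mask} (Lemma \ref{le:mask}). It is a function with values in $\{0,\pm1\}$ that is almost never zero and has exponentially small Fourier coefficients, although low-degree polynomials describe both its sign and its support exactly.

We borrow several ideas. Interpolating on the range where a sum concentrates is used by Alman and Williams \citep{aw}. Integer weights that are spread out modulo every frequency play a similar role in \citep{ghr}. Our pigeonhole argument follows Bloch and P\'olya \citep{bp} and Beck's partial colouring \citep{beck}. Hiding one key behind another comes from \citep{klnrs}, and the Fourier bound on a query from \citep{bfjkmr}. The rescaling in our algorithm descends from \citep{bfkv, dv}. Lifting a univariate polynomial in a hidden Gaussian direction to a halfspace, as we do for Theorem \ref{th:one}, appears in \citep{dk}.

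Section \ref{sec:setting} defines the model. Section \ref{sec:main} states and proves the lower bound. Section \ref{sec:upper} gives the algorithm and Section \ref{sec:apps} the consequences for other models. Section \ref{sec:concl} discusses what remains open. The remaining proofs are in the Appendix.

\section{Learning setting and background}\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, and $\log$ is in base $2$. Norms without subscript are Euclidean or Hilbert norms. Observations $\x$ follow a marginal $\mathcal{D}$ on the unit ball of $\R^d$. Labels $y\in\{\pm1\}$ come from a halfspace: there is a unit vector $\w$ with $y\ip{\w}{\x}>0$ almost surely. The halfspace has \emph{margin} $\gamma$ if $y\ip{\w}{\x}\ge\gamma$ almost surely. The error of a classifier $f$ is $\Prob(f(\x)\ne y)$.

A \emph{feature map} is a measurable map $\phi$ from $\R^d$ to the unit ball of a separable Hilbert space. Its \emph{mean operator} is $\meanop_\phi=\E[y\phi(\x)]$.

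\begin{definition}\label{def:learner}
An \emph{$(r,\tau)$-learner} knows $\mathcal{D}$ and may be randomized. In round $t\in[r]$ it chooses a feature map $\phi_t$, depending on the previous answers, and receives a vector $\hat{\meanop}_t$ with $\|\hat{\meanop}_t-\meanop_{\phi_t}\|\le\tau$. It then outputs any classifier. We let $r^\star(d,\gamma,\tau,\epsilon)$ be the least $r$ for which some $(r,\tau)$-learner has expected error at most $\epsilon$ for every marginal, every halfspace of margin $\gamma$ and all valid answers.
\end{definition}

Computation and the dimension of the features are unrestricted. The two-step approach, with any kernel or unsupervised representation, is the case $r=1$.

\subsection{Background: factorization and Fourier analysis}

Every function of an example splits as $G(\x,y)=G_e(\x)+yG_o(\x)$, where $G_e$ and $G_o$ are the half sum and half difference of $G(\x,1)$ and $G(\x,-1)$ \citep{bf, pnnc}. Hence
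\begin{equation}\label{eq:fact}
\E[G(\x,y)]=\E[G_e(\x)]+\E[yG_o(\x)]\;,
\end{equation}
a term known from $\mathcal{D}$ plus a mean operator. A loss $l$ is \emph{linear-odd} if $l(t)-l(-t)$ is linear \citep{pnnc}. For such a loss one operator serves all linear models at once. We use the Matsushita loss $l(t)=\sqrt{1+t^2}-t$, whose risk is
\[
R_\phi(\bm{\theta})=\E\big[l(y\ip{\bm{\theta}}{\phi(\x)})\big]=\E\sqrt{1+\ip{\bm{\theta}}{\phi(\x)}^2}-\ip{\bm{\theta}}{\meanop_\phi}\;.
\]

On the cube $\{\pm1\}^n$ with the uniform distribution, let $\chi_S(\bm{a})=\prod_{i\in S}a_i$ and $\hat\psi(S)=\E[\psi\chi_S]$. We write $\bm{u}\odot\bm{v}$ for the coordinatewise product. If $\Phi$ maps the cube to the unit ball of a Hilbert space, then $\E_{\bm{v}}[\psi(\bm{u}\odot\bm{v})\Phi(\bm{v})]=\sum_S\hat\psi(S)\chi_S(\bm{u})\hat\Phi(S)$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E_{\bm{u}}\big\|\E_{\bm{v}}[\psi(\bm{u}\odot\bm{v})\Phi(\bm{v})]\big\|^2=\sum_S\hat\psi(S)^2\|\hat\Phi(S)\|^2\le\max_S\hat\psi(S)^2\;.
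\end{equation}

\section{How many mean operators are sufficient}\label{sec:main}

\begin{theorem}[Lower bound]\label{th:lower}
There is an absolute constant $K$ such that for every $C\ge2$ there is $\alpha=C^{-O(C)}$ with the following property. Let $d\ge2^{1/\alpha^2}$, $\tau=d^{-C}$ and $1\le r\le d^{\alpha}$. There are a marginal $\mathcal{D}$ on $\{\pm1/\sqrt d\}^d$ and a family of halfspaces of margin $\tau^{Kr}$ such that every $(r,\tau)$-learner has expected error at least
\[
\frac12-d^{-\alpha}
\]
for some halfspace of the family and some valid answers.
\end{theorem}

Together with the algorithm of Section \ref{sec:upper}, this determines the number of rounds.

\begin{theorem}[Optimal number of rounds]\label{th:tight}
Let $C\ge15$, and let $K,\alpha,d,\tau$ be as in Theorem \ref{th:lower}. For all $2^{-d^\alpha}\le\gamma\le1/2$ and $1/d\le\epsilon\le1/3$,
\[
\frac1K\cdot\frac{\log(1/\gamma)}{\log(1/\tau)}\;<\;r^\star(d,\gamma,\tau,\epsilon)\;\le\;\left\lceil4\cdot\frac{\log(1/\gamma)}{\log(1/\tau)}\right\rceil.
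\]
\end{theorem}

(Proof in \ref{proof:tight}.) The lower bound rests on the following object. Throughout, $c_0=2^{-22}$.

\begin{lemma}[Mask]\label{le:mask}
Let $k\ge50$ be an integer, $\ell=k^24^k$, $q\ge\ell$ an even integer and $n=q\ell$. There are a function $\psi:\{\pm1\}^n\to\{0,\pm1\}$ and real polynomials $P,Z$ of degree at most $8n/k$ such that, on the cube:
\begin{enumerate}
\item[(a)] $\Prob(\psi=0)\le2^{1-q}$;
\item[(b)] $|\hat\psi(S)|\le2^{-c_0n}$ for every $S\subseteq[n]$;
\item[(c)] where $\psi\ne0$ we have $P=\psi$ and $Z=0$, and where $\psi=0$ we have $Z\ge1$;
\item[(d)] $|P|\le2^{8n}$ and $Z\le2^{33n}$.
\end{enumerate}
\end{lemma}

(Proof in \ref{proof:mask}.) What matters is that $c_0$ does not depend on $k$. There are at most $k^{8n/k}$ monomials of degree at most $8n/k$. For large $k$, the Fourier coefficients of $\psi$ are therefore smaller than any prescribed inverse power of that number. This is impossible for the sign of a nowhere vanishing polynomial on those monomials, which is why the small zero set is needed.

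We use one shifted mask for each round. The label is the value of the last mask before the first zero. The zeros of a mask do reveal its shift, but only to a learner who already knows the previous shift.

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Parameters.} Let $k\ge50$ be the least integer with $128C\log k\le c_0k$, so that $k=O(C\log C)$. Put $\ell=k^24^k$ and $\alpha=1/\ell$. Let $n$ be the least multiple of $2\ell$ that is at least $3C\log(d)/c_0$, and let $q=n/\ell$. Since $\log d\ge\ell^2$, we have $n\le4C\log(d)/c_0$, $q\ge\ell$ and $q\ge3\alpha\log d$. Take $\psi,P,Z$ from Lemma \ref{le:mask}. Let $N\le k^{8n/k}$ be the number of subsets of $[n]$ of size at most $8n/k$. Then
\begin{equation}\label{eq:params}
\Prob(\psi=0)\le d^{-2\alpha},\qquad\max_S|\hat\psi(S)|\le\tau/d^3,\qquad N^2\le\sqrt d\;.
\end{equation}

\emph{Marginal.} Draw $\bm{v}=(\bm{v}_1,\dots,\bm{v}_r)$ uniformly from $(\{\pm1\}^n)^r$. List the distinct multilinear monomials that involve one block or two consecutive blocks and have degree at most $8n/k$ in each. There are at most $(r+1)N^2\le d$ of them. The observation $\x$ is the vector of their values, padded with ones to length $d$ and divided by $\sqrt d$. This defines $\mathcal{D}$.

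\emph{Labels.} A target is indexed by keys $\bm{u}_1,\dots,\bm{u}_r\in\{\pm1\}^n$ and a sign $b$. Put $\psi_t=\psi(\bm{u}_t\odot\bm{v}_t)$, and define $P_t,Z_t$ in the same way. Put also $\psi_0=P_0=1$ and $Z_{r+1}=b$. If $t\in[r]$ is the first index with $\psi_t=0$, the label is $y=\psi_{t-1}$. If there is none, set $t=r+1$ and $y=b\psi_r$.

This is a halfspace in $\x$. Let $W=2^{43n}$ and
\[
F=\sum_{j=1}^{r+1}W^{r+1-j}P_{j-1}Z_j\;,
\]
a linear combination of the listed monomials. By (c), the terms $j<t$ vanish, and term $t$ has sign $y$ and absolute value at least $W^{r+1-t}$. By (d), the later terms add up to at most $W^{r+1-t}\sum_{i\ge1}2^{41n}W^{-i}\le W^{r+1-t}/2$ in absolute value. So $yF\ge1/2$. Also $|F|\le W^{r+1}$, and by Parseval's identity the coefficient vector of $F$ has norm at most $W^{r+1}$. The margin is thus at least
\[
\frac{W^{-r-1}}{2\sqrt d}\ge2^{-87nr}\ge\tau^{Kr},\qquad K=348/c_0\;.
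\]

\emph{Answers.} Since $\psi^3=\psi$, we have $y=\sum_{j=1}^{r+1}Y_j$, where
\[
Y_j=\psi_{j-1}\,(1-\psi_j^2)\prod_{i<j-1}\psi_i^2\quad(j\le r),\qquad Y_{r+1}=\psi_r\,b\prod_{i<r}\psi_i^2\;.
\]
Draw the keys and $b$ independently and uniformly, and fix the learner's random choices. In the \emph{ideal run}, round $t$ is answered with $\E_{\bm{v}}[(Y_1+\dots+Y_t)\phi_t(\x)]$. By induction, in this run $\phi_t$ depends only on $\bm{u}_1,\dots,\bm{u}_{t-1}$, and the output does not depend on $b$.

Consider an omitted term $Y_j$, with $j\ge t+1$. Condition on $b$ and on all keys except $\bm{u}_{j-1}$. This fixes $\phi_t$ and all factors of $Y_j$ other than $\psi_{j-1}$. Averaging their product over all blocks except $\bm{v}_{j-1}$ gives a function $\Phi(\bm{v}_{j-1})$ of norm at most $1$. By \eqref{eq:parseval} and \eqref{eq:params}, the expected norm of $\E_{\bm{v}}[Y_j\phi_t(\x)]$ is at most $\tau/d^3$. Each round omits at most $r$ terms. By Markov's inequality, the probability that some ideal answer is farther than $\tau$ from the true mean operator is at most $r^2/d^3\le1/d$.

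In the \emph{real run}, give the ideal answer when it is valid and the true mean operator otherwise. These answers are always valid, and the two runs coincide with probability at least $1-1/d$.

\emph{Error.} The event that no $\psi_t$ vanishes has probability at least $1-rd^{-2\alpha}\ge1-d^{-\alpha}$. On it, the label is $b\psi_r$. As the ideal output is independent of $b$, its expected error is at least $(1-d^{-\alpha})/2$. The real output has expected error at least $(1-d^{-\alpha})/2-1/d\ge1/2-d^{-\alpha}$. Averaging over the learner's random choices, some target attains this bound.
\end{proof}

The Theorem allows $C$ to grow slowly with $d$, up to order $\log\log d/\log\log\log d$. For one round and small error, a simpler construction rules out much finer accuracies.

\begin{theorem}[One mean operator]\label{th:one}
Let $0<\epsilon\le1/100$, let $s\ge2$ be an integer and let $d\ge(50\ln(1/\epsilon))^{s+2}$. There is a marginal on the unit ball of $\R^d$ such that every $(1,\tau)$-learner with $\tau\ge(5\epsilon)^{s/4}$ has error above $\epsilon$ with probability at least $2/5$, for some halfspace and some valid answer.
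\end{theorem}

(Proof in \ref{proof:one}.) At $\epsilon=1/d$, the two-step approach therefore needs accuracy $d^{-\Omega(\log d/\log\log d)}$, whatever the representation.

\section{Learning with few mean operators}\label{sec:upper}

Algorithm \ref{algo} repeats the two-step approach. It minimizes a regularized Matsushita risk and keeps the confident predictions. It then shrinks the directions in which the undecided observations lie. These are almost orthogonal to the target, so the normalized margin of most undecided observations grows by a large factor. Only one line uses the labels, through a $d$-dimensional mean operator.

\begin{algorithm}[t]
\caption{Rescaled mean operators}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: marginal $\mathcal{D}$, rounds $r$, accuracy $\tau$, error $\epsilon$
\STATE $T\leftarrow r/\epsilon$; \quad $\beta\leftarrow12T^2\tau$; \quad $M_1\leftarrow I$
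\FOR{$t=1,\dots,r$}
\STATE $\phi_t(\x)\leftarrow M_t\x/\|M_t\x\|$
\STATE Obtain $\hat{\meanop}_t$, the mean operator of $\phi_t$ to accuracy $\tau$
\STATE $\bm{\theta}_t\leftarrow$ a minimizer of $\;\E\sqrt{1+\ip{\bm{\theta}}{\phi_t(\x)}^2}-\ip{\bm{\theta}}{\hat{\meanop}_t}+2\tau\|\bm{\theta}\|$
\STATE $U_t\leftarrow\{\x:|\ip{\bm{\theta}_t}{\phi_t(\x)}|<T\}$
\STATE $\Sigma_t\leftarrow\E[1\{\x\in U_t\}\,\phi_t(\x)\phi_t(\x)^\top]$
\STATE $M_{t+1}\leftarrow(I+\Sigma_t/\beta)^{-1}M_t$
\ENDFOR
\STATE \textbf{Output}: $f(\x)=\sign\ip{\bm{\theta}_t}{\phi_t(\x)}$ for the first $t$ with $\x\notin U_t$, and $f(\x)=1$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{th:upper}
Let $r\ge1$ and $\epsilon,\gamma\in(0,1)$, and suppose that
\[
0<\tau\le\frac{\epsilon^3}{25\,d\,r^3}\cdot\gamma^{2/r}\;.
\]
For every marginal, every halfspace of margin $\gamma$ and all valid answers, Algorithm \ref{algo} has error at most $\epsilon$.
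\end{theorem}

(Proof in \ref{proof:upper}.) One round needs accuracy polynomial in $\gamma$, as in earlier work. With $r=\lceil\log(1/\gamma)\rceil$ rounds, accuracy $\epsilon^3/(100dr^3)$ is enough.

\section{Weak supervision, privacy and deep models}\label{sec:apps}

Algorithm \ref{algo} works with any form of supervision from which mean operators can be estimated. For example, let positive and negative labels be flipped at known rates $p_+,p_-<1/2$, giving $\tilde y$. Then
\[
\frac{\tilde y-(p_--p_+)}{1-p_--p_+}\,\phi(\x)
\]
is an unbiased estimate of $\meanop_\phi$ \citep{ndrt, pnnc}, of norm at most $2/(1-p_--p_+)$. By Chebyshev's inequality, $\lceil4r/(\delta\tau^2(1-p_--p_+)^2)\rceil$ fresh noisy examples per round make all answers valid with probability at least $1-\delta$.

In the other direction, Equation \eqref{eq:fact} shows that Definition \ref{def:learner} covers many methods that are not phrased in terms of mean operators. Recall that a statistical query of tolerance $\tau$ returns $\E[G(\x,y)]$ to within $\tau$, for a chosen $G$ with values in $[-1,1]$ \citep{kearns}. A message is $\varepsilon$-locally private if changing the sender's example changes the probability of any event by a factor at most $e^\varepsilon$.

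\begin{corollary}\label{co:models}
For every $C\ge1$ there is $\alpha>0$ such that the following holds for all large $d$, with $Q=d^C$ and $r=\lfloor d^\alpha\rfloor$. There is a marginal on $\{\pm1/\sqrt d\}^d$ on which each method below, even when given the marginal, has worst-case expected error at least $1/2-2d^{-\alpha}$ over noiseless halfspaces.
\begin{enumerate}
\item[(i)] Algorithms with $r$ rounds of $Q$ statistical queries of tolerance $1/Q$.
\item[(ii)] Protocols with $r$ rounds of $Q$ fresh users, where each user holds an independent example and sends one message that is $(\ln Q)$-locally private or takes at most $Q$ values.
\item[(iii)] Training of any model with any loss by $r$ population gradient steps, where per-example gradients are clipped to norm $1$ and independent Gaussian noise of standard deviation $1/Q$ is added to each coordinate of their mean.
\end{enumerate}
\end{corollary}

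(Proof in \ref{proof:models}.) In (iii) the number of parameters and the step sizes are arbitrary. The architecture and the initialization may depend on the marginal in any way.

\section{Discussion and conclusion}\label{sec:concl}

\textbf{Exact and approximate sufficiency}~~Our results do not conflict with the sufficiency theorem of \citep{pnnc} or with Chow's theorem. Those concern an exact operator, which carries arbitrarily many bits. Theorem \ref{th:tight} gives the rate at which rounds can replace precision: their product, rounds times bits, must be of order $\log(1/\gamma)$.

\medskip\noindent
\textbf{What is unsupervised}~~If the margin is inverse polynomial, all of learning except one mean operator can be done without labels. For much smaller margins the representation has to be rebuilt many times in response to the labels. Corollary \ref{co:models} shows that deep models do not avoid this. Algorithm \ref{algo} shows that a linear change of coordinates followed by normalization is all that each rebuilding requires.

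\medskip\noindent
\textbf{What remains open}~~The hard marginal is constructed for the purpose, and our constants are very large. The exponent $\alpha$ decreases with $C$. Every halfspace on the cube has margin $d^{-O(d)}$, so Theorem \ref{th:upper} learns it in $O(d)$ rounds at polynomial accuracy. We do not know where the truth lies between $d^\alpha$ and $d$. We also do not know whether some quasi-polynomial accuracy makes a single operator sufficient for every marginal. Theorem \ref{th:one} only shows that nothing coarser can.

\medskip
In summary, loss factorization is an optimal way to use a mean operator for linear classification, in the range we have studied. But one operator is not enough in general, however much unlabelled data is available.

\appendix
\section*{Appendices}

\section{Proofs}

\subsection{Proof of Lemma \ref{le:mask}}\label{proof:mask}

Put
\[
R=2^k,\qquad\sigma=kR^2,\qquad m=\sigma q=n/k,\qquad s=2^{-20}m\;.
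\]
All four are integers, and $\sigma^2=\ell R^2$. Let $\lambda_1,\dots,\lambda_\ell$ list each of the numbers $1,\dots,R$ exactly $\ell/R$ times. Split $\bm{a}\in\{\pm1\}^n$ into $q$ blocks of $\ell$ bits and define
\[
A_i=\frac12\sum_{j=1}^\ell\lambda_ja_{ij},\qquad\bm{A}=(A_1,\dots,A_q)\;.
\]
The sum $\sum_j\lambda_j=\ell(R+1)/2$ is even, so each $A_i$ is an integer. The mask will be $\psi=h(\bm{A})$, where $h:\Z^q\to\{0,\pm1\}$ is supported on
\[
\Lambda=\{\z\in\Z^q:\|\z\|_1\le m\}\;.
\]
The number of integer points of $\Z^p$ with $\ell_1$ norm at most $m'$ is at most $2^p\binom{m'+p}{p}\le(2e(m'/p+1))^p$. Hence
\begin{equation}\label{eq:size}
|\Lambda|\le|\{\z\in\Z^q:\|\z\|_1\le m+1\}|\le(6\sigma)^q\le2^{c_0n}\;.
\end{equation}

\paragraph{Step 1: the distribution of one block.}
For real $\omega$, let $|\omega|_\pi$ be its distance to $\pi\Z$. We claim that, for every set $S$ of bits in block $i$,
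\begin{equation}\label{eq:char}
\big|\E[\chi_S\,e^{\mathrm{i}\omega A_i}]\big|\le\Gamma(\omega):=\exp\Big(-\frac{\ell}{64}\min\{1,R^2|\omega|_\pi^2\}\Big)\;.
\end{equation}
The expectation is a product over $j$ of factors $\cos(\lambda_j\omega/2)$ or $\mathrm{i}\sin(\lambda_j\omega/2)$. Each has squared modulus at most $(1+|\cos\lambda_j\omega|)/2\le1-\frac14\sin^2\lambda_j\omega$. So the left side of \eqref{eq:char} is at most $\exp(-\frac18\sum_j\sin^2\lambda_j\omega)$, and it suffices to show that
\[
\frac1R\sum_{\lambda=1}^R\sin^2\lambda\omega\ge\frac18\min\{1,R^2|\omega|_\pi^2\}\;.
\]
If $|\omega|_\pi\le\pi/(2R)$, then $|\sin\lambda\omega|\ge2\lambda|\omega|_\pi/\pi$, and the average is at least $\frac{4}{3\pi^2}R^2|\omega|_\pi^2\ge\frac18R^2|\omega|_\pi^2$. Otherwise
\[
\sum_{\lambda=1}^R\cos2\lambda\omega=\frac{\sin((2R+1)\omega)}{2\sin\omega}-\frac12\le\frac{\pi}{4|\omega|_\pi}\le\frac R2\;,
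\]
and the average of $\sin^2\lambda\omega=(1-\cos2\lambda\omega)/2$ is at least $1/4$. This proves \eqref{eq:char}.

By Fourier inversion and \eqref{eq:char} with $S=\emptyset$, every integer $z$ satisfies
\begin{equation}\label{eq:atom}
\Prob(A_i=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}\Gamma\le e^{-\ell/64}+\frac1\pi\int_\R e^{-\sigma^2\omega^2/64}\,d\omega=e^{-\ell/64}+\frac{8}{\sqrt\pi\,\sigma}\le\frac5\sigma\;.
\end{equation}
Also $\E e^{tA_i}=\prod_j\cosh(t\lambda_j/2)\le e^{t^2\sigma^2/8}$, so $\E e^{2|A_i|/\sigma}\le2e^{1/2}$. The blocks are independent, and Markov's inequality gives
\begin{equation}\label{eq:tail}
\Prob(\bm{A}\notin\Lambda)\le(2e^{1/2}e^{-2})^q\le2^{-q}\;.
\end{equation}

\paragraph{Step 2: the choice of $h$, and (a).}
We impose on $h:\Lambda\to\{0,\pm1\}$ the equations
\begin{equation}\label{eq:moments}
\sum_{\z\in\Lambda:\;\z_{J^c}=\bm{b}}h(\z)\,(-1)^{\ip{\bm{p}}{\z_J}}\prod_{i\in J}z_i^{\nu_i}=0\;.
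\end{equation}
There is one equation for each $J\subseteq[q]$ of size $q/2$, each $\bm{b}\in\Z^{J^c}$ with $\|\bm{b}\|_1\le m$, each $\bm{p}\in\{0,1\}^J$ and each $\bm{\nu}\in\Z_{\ge0}^J$ with $\|\bm{\nu}\|_1<s$. The numbers of choices are at most
\[
4^{q/2},\qquad(12\sigma)^{q/2},\qquad2^{q/2},\qquad\binom{s+q/2}{q/2}\le(6\cdot2^{-20}\sigma)^{q/2},
\]
respectively. So the number $E$ of equations is at most $(24\sigma/1024)^q\le(\sigma/32)^q$.

The zero function is a solution. Take a solution $h$ with support of largest size, and let $\Lambda_0\subseteq\Lambda$ be its zero set. We claim that $|\Lambda_0|\le n^2E$. For the indicator of a subset of $\Lambda_0$, each left side in \eqref{eq:moments} is an integer of absolute value at most $|\Lambda|m^s$, and so takes at most $2^{n^2}$ values. If $|\Lambda_0|>n^2E$, two different subsets give the same $E$ values. Adding the difference of their indicators to $h$ gives a solution with values in $\{0,\pm1\}$ and larger support, a contradiction.

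Extend $h$ by zero outside $\Lambda$ and put $\psi=h(\bm{A})$. By \eqref{eq:atom} and \eqref{eq:tail},
\[
\Prob(\psi=0)\le2^{-q}+n^2E\,(5/\sigma)^q\le2^{-q}+n^2(5/32)^q\le2^{1-q}\;,
\]
where we used $n^2\le q^4\le3^q$. This is (a).

\paragraph{Step 3: Fourier coefficients, and (b).}
Let $H(\bm{\omega})=\sum_{\z}h(\z)e^{-\mathrm{i}\ip{\bm{\omega}}{\z}}$. Then $h(\bm{A})$ is the average of $H(\bm{\omega})e^{\mathrm{i}\ip{\bm{\omega}}{\bm{A}}}$ over $\bm{\omega}\in[-\pi,\pi]^q$. By \eqref{eq:char} and independence of the blocks, every $S\subseteq[n]$ satisfies
\[
|\hat\psi(S)|\le\sup_{\bm{\omega}}\;|H(\bm{\omega})|\prod_{i=1}^q\Gamma(\omega_i)\;.
\]
Fix $\bm{\omega}$. If at least $q/2$ coordinates have $|\omega_i|_\pi>1/R$, the product is at most $e^{-n/128}$. Since $|H|\le|\Lambda|\le2^{c_0n}$, the whole expression is at most $2^{-c_0n}$.

Otherwise there is a set $J$ of size $q/2$ such that $\bm{\omega}_J=\pi\bm{p}+\bm{\xi}$ modulo $2\pi$, with $\bm{p}\in\{0,1\}^J$ and $\|\bm{\xi}\|_\infty\le1/R$. Then
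\[
H(\bm{\omega})=\sum_{\bm{b}}e^{-\mathrm{i}\ip{\bm{\omega}_{J^c}}{\bm{b}}}\sum_{\z\in\Lambda:\;\z_{J^c}=\bm{b}}h(\z)\,(-1)^{\ip{\bm{p}}{\z_J}}\,e^{-\mathrm{i}\ip{\bm{\xi}}{\z_J}}\;.
\]
Expand the last exponential in its Taylor series. The terms of degree less than $s$ contribute zero, by \eqref{eq:moments}. On $\Lambda$ we have $|\ip{\bm{\xi}}{\z_J}|\le m/R$, so the remainder has modulus at most
\[
\frac{(m/R)^s}{s!}\le\Big(\frac{2^{20}e}{R}\Big)^s\le R^{-s/2}=2^{-2c_0n}\;.
\]
Here we used $k\ge50$ and $km=n$. By \eqref{eq:size}, $|H(\bm{\omega})|\le2^{-c_0n}$. Since $\Gamma\le1$, this proves (b).

\paragraph{Step 4: the polynomials, and (c).}
Enumerate the integers as $(e_0,e_1,e_2,\dots)=(0,1,-1,2,-2,\dots)$. Every initial segment is a set of consecutive integers, $|e_j|$ is nondecreasing, and $|e_j|\le j\le2|e_j|$. For $\bm{\nu}\in\Z_{\ge0}^q$, put $\bm{e}_{\bm{\nu}}=(e_{\nu_1},\dots,e_{\nu_q})$ and
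\[
N_{\bm{\nu}}(\z)=\prod_{i=1}^q\frac1{\nu_i!}\prod_{j<\nu_i}(z_i-e_j)\;.
\]
This is a product of binomial coefficients, so it takes integer values on $\Z^q$. Its degree is $\|\bm{\nu}\|_1\le2\|\bm{e}_{\bm{\nu}}\|_1$. Moreover, $N_{\bm{\nu}}(\bm{e}_{\bm{\nu}'})\ne0$ if and only if $\bm{\nu}\le\bm{\nu}'$ coordinatewise. In particular,
\begin{equation}\label{eq:triangular}
\z\in\Lambda\text{ and }\bm{e}_{\bm{\nu}}\notin\Lambda\quad\Longrightarrow\quad N_{\bm{\nu}}(\z)=0\;.
\end{equation}
Newton's interpolation formula, applied in each coordinate, gives $h=\sum_{\bm{\nu}}\Delta_{\bm{\nu}}N_{\bm{\nu}}$ on $\Z^q$, with finitely many nonzero terms at each point. Because the nodes are consecutive integers, $\Delta_{\bm{\nu}}$ is a mixed finite difference of $h$ of order $\bm{\nu}$. Thus $|\Delta_{\bm{\nu}}|\le2^{\|\bm{\nu}\|_1}$. Define
\[
P=\sum_{\bm{\nu}:\;\bm{e}_{\bm{\nu}}\in\Lambda}\Delta_{\bm{\nu}}N_{\bm{\nu}}(\bm{A}),\qquad Z=(1-P^2)^2+\sum_{\bm{\nu}:\;\|\bm{e}_{\bm{\nu}}\|_1=m+1}N_{\bm{\nu}}(\bm{A})^2\;.
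\]
As $\bm{A}$ is linear in $\bm{a}$, we have $\deg P\le2m$ and $\deg Z\le\max\{8m,4m+4\}=8n/k$.

If $\bm{A}\in\Lambda$, then \eqref{eq:triangular} gives $P=\psi$ and $Z=(1-\psi^2)^2$, as (c) requires. If $\bm{A}\notin\Lambda$, then $\psi=0$. Move the coordinates of $\bm{A}$ towards zero, one unit at a time, until reaching a point $\bm{e}_{\bm{\nu}}$ of $\ell_1$ norm $m+1$. No index in the enumeration increases along the way. So $N_{\bm{\nu}}(\bm{A})$ is a nonzero integer and $Z\ge1$. This proves (c).

\paragraph{Step 5: the size of the polynomials, and (d).}
Every $\bm{\nu}$ used above has $\|\bm{\nu}\|_1\le2m+2\le3m$. Since $|A_i-e_j|\le R\ell+j$,
\[
|N_{\bm{\nu}}(\bm{A})|\le\prod_{i=1}^q\binom{R\ell+\nu_i}{\nu_i}\le\binom{Rn+3m}{3m}\le\big(e(Rk/3+1)\big)^{3m}\le R^{6m}=2^{6n}\;.
\]
By \eqref{eq:size}, each of the two sums has at most $2^n$ terms, and in $P$ we have $|\Delta_{\bm{\nu}}|\le2^{2m}\le2^n$. Hence $|P|\le2^{8n}$ and $Z\le2^{32n}+2^{13n}\le2^{33n}$. \qed

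\subsection{Proof of Theorem \ref{th:upper}}\label{proof:upper}

Each $M_t$ is invertible. Put $\w_t=M_t^{-\top}\w$, so that $\ip{\w_t}{M_t\x}=\ip{\w}{\x}$. In particular $y\ip{\w_t}{\phi_t(\x)}>0$ almost surely. Fix a round $t$ and abbreviate $\phi=\phi_t(\x)$.

\paragraph{Confident predictions are rarely wrong.}
The objective of the algorithm equals
\[
R_{\phi_t}(\bm{\theta})+\ip{\bm{\theta}}{\meanop_{\phi_t}-\hat{\meanop}_t}+2\tau\|\bm{\theta}\|\;\ge\;R_{\phi_t}(\bm{\theta})+\tau\|\bm{\theta}\|\;.
\]
The loss is positive, so the objective is coercive and has a minimizer. Its value at $\bm{0}$ is $1$, hence $R_{\phi_t}(\bm{\theta}_t)\le1$. The loss is at least $2T$ at arguments at most $-T$. Therefore
\begin{equation}\label{eq:wrong}
\Prob\big(y\ip{\bm{\theta}_t}{\phi}\le-T\big)\le\frac1{2T}\;.
\end{equation}

\paragraph{Rescaling at most doubles the norm of the target.}
Let $g=\ip{\bm{\theta}_t}{\phi}/\sqrt{1+\ip{\bm{\theta}_t}{\phi}^2}\in(-1,1)$. Optimality of $\bm{\theta}_t$ gives $\|\E[g\phi]-\hat{\meanop}_t\|\le2\tau$, so $\|\E[(y-g)\phi]\|\le3\tau$. Taking the inner product with $\w_t$,
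\[
\E\big[(1-yg)\,|\ip{\w_t}{\phi}|\big]\le3\tau\|\w_t\|\;.
\]
The integrand is nonnegative. On $U_t$ we have $1-yg\ge1-T/\sqrt{1+T^2}\ge1/(4T^2)$, since $T\ge1$. Thus
\[
\|\Sigma_t\w_t\|\le\E\big[1\{\x\in U_t\}\,|\ip{\w_t}{\phi}|\big]\le12T^2\tau\|\w_t\|=\beta\|\w_t\|\;.
\]
As $\w_{t+1}=(I+\Sigma_t/\beta)\w_t$, we get $\|\w_{t+1}\|\le2\|\w_t\|$.

\paragraph{Rescaling shrinks most undecided observations.}
Let $B=(I+\Sigma_t/\beta)^{-1}$, so that $\|M_{t+1}\x\|=\|B\phi\|\,\|M_t\x\|$. Since $\lambda/(1+\lambda/\beta)^2\le\beta/4$ for all $\lambda\ge0$,
\[
\E\big[1\{\x\in U_t\}\,\|B\phi\|^2\big]=\mathrm{tr}(\Sigma_tB^2)\le d\beta/4=3dT^2\tau\;.
\]
Put $\rho=\sqrt{6dT^3\tau}$. Markov's inequality gives
\begin{equation}\label{eq:stuck}
\Prob\big(\x\in U_t\text{ and }\|M_{t+1}\x\|>\rho\|M_t\x\|\big)\le\frac1{2T}\;.
\end{equation}

\paragraph{Conclusion.}
Over all rounds, the events in \eqref{eq:wrong} and \eqref{eq:stuck} have total probability at most $r/T=\epsilon$. Take an example with $y\ip{\w}{\x}\ge\gamma$ that lies in none of them.Suppose that $\x\in U_t$ for every $t$. Then $\gamma\le\|\w_{r+1}\|\,\|M_{r+1}\x\|\le(2\rho)^r$. But the assumption on $\tau$ gives $(2\rho)^2=24dT^3\tau<\gamma^{2/r}$, a contradiction. So $\x\notin U_t$ for some $t$. The prediction of the first such round is correct, because the example avoids the event in \eqref{eq:wrong}. \qed

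\subsection{Proof of Theorem \ref{th:tight}}\label{proof:tight}

Put $L=\log(1/\gamma)/\log(1/\tau)$, so that $0<L\le d^\alpha$.

For the lower bound let $r=\lfloor L/K\rfloor$. If $r\ge1$, the halfspaces of Theorem \ref{th:lower} have margin $\tau^{Kr}\ge\gamma$, and $1/2-d^{-\alpha}>1/3$. So $r$ rounds do not suffice. Neither do zero rounds, since the learner could not tell $\w$ from $-\w$. Hence $r^\star\ge r+1>L/K$.

For the upper bound let $r=\lceil4L\rceil\le d$. Then $\gamma^{2/r}\ge\sqrt\tau$, and $\epsilon^3/(25dr^3)\ge d^{-7}/25\ge\sqrt\tau$ because $C\ge15$ and $d\ge625$. So Theorem \ref{th:upper} applies. \qed

\subsection{Proof of Theorem \ref{th:one}}\label{proof:one}

Put $\delta=5\epsilon\le1/20$ and $n=\lceil16s\ln(1/\delta)\rceil$. Let $\bm{v}$ be a standard Gaussian vector in $\R^n$. The observation $\x$ is the vector of all monomials in $\bm{v}$ of degree at most $s+2$, normalized and padded with zeros. There are $\binom{n+s+2}{s+2}\le(50\ln(1/\epsilon))^{s+2}\le d$ such monomials.

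Define $h(\delta\cos\varphi)=\sign\sin((s+1)\varphi)$ for $\varphi\in(0,\pi)$, and $h(a)=0$ for $|a|\ge\delta$. We use the classical identity
\begin{equation}\label{eq:cheb}
\int h(a)\,a^j\,da=0\qquad(0\le j<s)\;.
\end{equation}
It holds because $\cos^j\varphi\,\sin\varphi$ is a sine polynomial of degree at most $s$, while the sine series of $\sign\sin((s+1)\varphi)$ starts at frequency $s+1$.

Draw $\bm{u}$ uniformly from $\{\pm1/\sqrt n\}^n$ and a uniform sign $b$. With $a=\ip{\bm{u}}{\bm{v}}$, let the label be $y=1\{|a|\ge\delta\}+b\,h(a)$. As a function of $a$ it changes sign at most $s+2$ times. It is therefore almost surely the sign of a polynomial of degree at most $s+2$, that is, a halfspace in $\x$.

Write $h_{\bm{u}}(\bm{v})=h(\ip{\bm{u}}{\bm{v}})$, and let $\bm{u}'$ be an independent copy of $\bm{u}$. Suppose that $\kappa=\ip{\bm{u}}{\bm{u}'}$ has $|\kappa|\le1/2$. The two projections of $\bm{v}$ have joint density
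\[
p(a,a')=\frac1{2\pi\sqrt{1-\kappa^2}}\exp\Big(-\frac{a^2-2\kappa aa'+a'^2}{2(1-\kappa^2)}\Big)\;,
\]
which has modulus at most $2$ for complex $|a|\le1$ and real $|a'|\le1$. By Cauchy's estimate, for $|a|\le\delta$ it is within $4\delta^s$ of its Taylor polynomial in $a$ of degree $s-1$. By \eqref{eq:cheb}, $|\E_{\bm{v}}[h_{\bm{u}}h_{\bm{u}'}]|\le4\delta^2\cdot4\delta^s\le\delta^s$. Hoeffding's inequality gives $\Prob(|\kappa|>1/2)\le2e^{-n/8}\le2\delta^{2s}$. Hence $\E_{\bm{u},\bm{u}'}(\E_{\bm{v}}[h_{\bm{u}}h_{\bm{u}'}])^2\le3\delta^{2s}$.

Fix the learner's random choices, and hence its feature map $\phi$. Let $(\bm{v}',\x')$ be an independent copy of $(\bm{v},\x)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E_{\bm{u}}\big\|\E_{\bm{v}}[h_{\bm{u}}\phi(\x)]\big\|^2
&=\E_{\bm{v},\bm{v}'}\Big[\ip{\phi(\x)}{\phi(\x')}\;\E_{\bm{u}}[h_{\bm{u}}(\bm{v})h_{\bm{u}}(\bm{v}')]\Big]\\
&\le\Big(\E_{\bm{u},\bm{u}'}\big(\E_{\bm{v}}[h_{\bm{u}}h_{\bm{u}'}]\big)^2\Big)^{1/2}\le2\delta^s\;.
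\end{align*}
So the answer $\E[1\{|a|\ge\delta\}\phi(\x)]$, which does not depend on $b$, is valid except with probability $2\delta^s/\tau^2\le2\delta^{s/2}\le1/10$. Give it whenever it is valid.

The errors of any fixed classifier for $b=1$ and $b=-1$ add up to at least $\Prob(|a|<\delta)\ge0.78\,\delta>2\epsilon$. The learner's error thus exceeds $\epsilon$ with probability at least $1/2-1/10$. Averaging over its random choices gives a target for which this holds. \qed

\subsection{Proof of Corollary \ref{co:models}}\label{proof:models}

Apply Theorem \ref{th:lower} with exponent $2C+2$, that is, with $\tau=1/(Qd)^2$. We simulate each method by an $(r,\tau)$-learner, with total variation error at most $d^{-2}$ per round. The expected error then changes by at most $r/d^2\le d^{-\alpha}$. In each case the learner computes the label-free term of \eqref{eq:fact} from $\mathcal{D}$.

(i) For queries $G_1,\dots,G_Q$, use the feature map $\phi=(G_{1,o},\dots,G_{Q,o})/\sqrt Q$. This answers every query to within $\sqrt Q\,\tau\le1/Q$.

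(ii) The message of user $j$ has a conditional density $G_j(\cdot\mid\x,y)\le Q$ with respect to a probability measure $\pi_j$ that does not depend on the example. In the private case, take $\pi_j$ to be the law of the message on a fixed example. In the other case, take it uniform. Use the feature map
\[
\phi(\x)=Q^{-3/2}\big(G_{j,o}(\cdot\mid\x)\big)_{j}\in\bigoplus_jL^2(\pi_j)\;.
\]
The answer gives the vector of the $Q$ unconditional message densities to within $Q^{3/2}\tau$. Project each component onto the closed convex set of probability densities in $L^2(\pi_j)$, which does not increase the error. By Cauchy--Schwarz, the $L^1$ errors then add up to at most $Q^2\tau=d^{-2}$. Draw the messages independently from the projected densities.

(iii) Let $G(\x,y)$ be the clipped gradient at the current parameters, and use $\phi=G_o$. This gives $\E[G]$ to within $\tau$. Add the Gaussian noise. Two Gaussians with covariance $Q^{-2}I$ and means at distance at most $\tau$ are within $Q\tau\le d^{-2}$ in total variation. \qed

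\end{document}
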